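# The Tolerable Oracle Error for Nonconvex Concave Minimax Problems in Every Dual Dimension, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\min_x\max_{y\in\mathbb R^n} g(x)+f(x,y)-h(y)$, where $g,h$ are closed and convex, $f$ is $L$-smooth and $\mu$-strongly concave in $y$ with $\mu\ge0$, and the dual domain has diameter at most $D$. The function $f$ is accessed through a fixed oracle with gradient error at most $\delta$ and value error at most $\delta^2/L$. Let $\kappa=\min\{L/\mu,LD/\epsilon\}<\infty$ and $\theta=\delta/\epsilon$. With the primal dimension unrestricted, the largest error that permits finding an $\epsilon$-stationary point in polynomially many calls is $\epsilon/\sqrt{\min\{\kappa,n\}}$, up to logarithmic factors. For $\theta\le1/400$, we give a method whose expected number of calls is a polynomial times $\exp(O(\min\{\kappa\theta^2,(n\theta^2)^{1/2}\}))$. Conversely, every randomized method needs $\exp(\Omega(\min\{\kappa\theta^2,(n\theta^2)^{1/3}\}))$ calls when this exponent is large, already for an initial gap of order $\epsilon^2/L$. The threshold is the same when the oracle must return the exact value and gradient of a smooth function.

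## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^m}\ \max_{y\in\mathbb R^n}\ \mathcal L(x,y)\triangleq g(x)+f(x,y)-h(y),\tag{1}$$
where $g,h$ are closed and convex and $f$ is $L$-smooth. We allow $f$ to be nonconvex in $x$, and assume that it is $\mu$-strongly concave in $y$. The cases $\mu>0$ and $\mu=0$ are called *weakly convex-strongly concave* (WCSC) and *weakly convex-merely concave* (WCMC). In constrained and distributionally robust learning, $n$ counts constraints, groups or data points. It can be much smaller or much larger than the condition number.

***Our goals:*** Aybat, Xu, Zhang and Gürbüzbalaban [1] base a backtracking method for (1) on the fact that primal-dual stationarity can be tested with noisy gradients. Testing needs gradient accuracy of order $\epsilon$. Their dual iterations use batches of accuracy about $\epsilon\sqrt{\mu/L}$, which becomes $\epsilon^{3/2}$ in the WCMC setting. They also point out that step-search methods for minimization do not carry over to minimax problems. Those methods work with gradient errors of order $\epsilon$ and value errors of order $\epsilon^2/L$ [2, 3].

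We ask how accurate such an oracle must be before *any* method can solve (1) efficiently, and how the answer depends on $n$.

***Challenges:*** A dual gradient that is too small to observe may conceal a dual gap much larger than the progress of a primal step. The usual descent analysis then fails.

For lower bounds, the usual chain construction spends one dimension per query, so it cannot give a bound superpolynomial in $n$. Function values are a further obstacle. In low dimension, differences of values at distant points can expose a concealed slope.

***Our contributions:*** Suppose that a fixed oracle returns gradients within $\delta$ and values within $\delta^2/L$. Let $D$ bound the dual diameter, and let $\Delta$ bound the initial gap as in Assumption 1. Put
$$\kappa=\min\Big\{\frac L\mu,\frac{LD}\epsilon\Big\},\qquad \theta=\frac\delta\epsilon,\qquad \Xi=\frac{2\kappa L\Delta}{\epsilon^2},\qquad \delta_*=\frac{\epsilon}{\sqrt{\min\{\kappa,n\}}}.$$

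1. For $\theta\le1/400$, a recursive method finds an $\epsilon$-stationary point with an expected number of calls at most
$$\Xi^{C}\exp\big(C\min\{\kappa\theta^2,(n\theta^2)^{1/2}\}\big)\tag{2}$$
(Theorems 1 and 2). This is subexponential in $n$ even when the error is a fixed fraction of $\epsilon$.
2. For $\theta\le1$ and $\Delta\ge C\epsilon^2/L$, every randomized method needs $\exp(c\min\{\kappa\theta^2,(n\theta^2)^{1/3}\})$ calls, once the minimum exceeds a constant. The hard instances have $m=n^2$ (Theorem 3).
3. Hardness persists when the oracle is the exact first-order oracle of an $L$-smooth function. Here the exponent is $c(\min\{\kappa,n\}\theta^2)^{1/4}$ and $\Delta=\kappa\epsilon^2/L$ (Theorem 4). Thus a small departure from concavity can make a noise-free problem intractable.

Under these conditions, items 1 and 2 give the following picture.

| Error level | Worst-case number of calls |
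|---|---|
| $\delta\le\delta_*$ | at most $\Xi^C$ |
| $\delta\ge(T\log\Xi)^{3/2}\delta_*$, with $T\ge C$ | at least $\Xi^{cT}$ |
| $\delta=\epsilon/400$ and $C\le n\le\kappa^2$ | between $e^{cn^{1/3}}$ and $\Xi^Ce^{C\sqrt n}$ |

For WCMC problems with $L,D,\Delta$ fixed, the threshold is therefore $\max\{\epsilon/\sqrt n,\epsilon^{3/2}\}$, up to logarithms. Above the threshold, we do not close the gap between the powers $1/3$ and $1/2$. We count only oracle calls, and our method uses $L$, $\delta$, and $\mu$ or $D$.

***Outline:*** Section 2 reviews earlier work and Section 3 describes the method. Sections 4 and 5 prove the upper bounds. Section 6 proves the lower bounds.

***Notations.*** Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $O(\cdot)$ hides only such constants. A function is $L$-smooth if its gradient is $L$-Lipschitz.

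## 2 Related work

We measure stationarity by
$$\operatorname{res}(x,y)^2=\operatorname{dist}(0,\nabla_xf(x,y)+\partial g(x))^2+\operatorname{dist}(0,\nabla_yf(x,y)-\partial h(y))^2,$$
and call a point *$\epsilon$-stationary* if $\operatorname{res}\le\epsilon$. One oracle call determines this residual within $\delta$.

The residual dominates the gradient map used as metric (M2) in [1]. Conversely, suppose that this map has norm at most $\epsilon$ for step sizes at most $1/L$. One inexact proximal gradient step then produces a point with residual at most $2\epsilon+3\delta$. Our bounds therefore apply to (M2) after changing constants.

**Exact and unbiased oracles.** With exact gradients, the optimal leading complexity is $\sqrt\kappa L\Delta/\epsilon^2$, for the algorithm classes and accuracy ranges of [4, 5]. With unbiased noise, tight bounds for stationarity of the primal function appear in [6, 7]. These bounds are polynomial and dimension-free. Without concavity, Bernasconi, Castiglioni, Celli and Hollender [8] prove a $2^{n^{\Omega(1)}}$ lower bound on a product of cubes. Theorem 4 gives a bound of this form on a product of balls, for functions uniformly close to a WCSC function.

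**Inexact oracles.** Devolder, Glineur and Nesterov [9] study inexact oracles in convex minimization. Vasin et al. [10] study relative gradient errors in minimization and min-max methods. For approximately convex functions, Belloni et al. [11] use sampling to reach accuracy of order $n$ times the value error. Lower bounds for that problem appear in [12, 13]. We use both the sampling idea and the idea of hiding a direction behind a radial function. Those works concern a single optimal value. Their lower bounds do not imply ours, since a stationary point of a concave function is easy to find with our oracle when $\delta\le c\epsilon$.

**Other tools.** The function $d$ below also underlies smoothed GDA [14]. Our sampler is the proximal sampler [15, 16], combined with a Holley–Stroock comparison. Our lower bound uses the zero-chain and random embedding technique of Carmon et al. [17].

## 3 Assumptions and Algorithmic Framework

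**Assumption 1.**

1. The functions $g,h$ are known, proper, closed and convex.
2. The function $f$ is differentiable near the closure of $\operatorname{dom}g\times\operatorname{dom}h$. On that closure it is $L$-smooth and $\mu$-strongly concave in $y$, where $\mu\in[0,L]$.
3. The diameter of $\operatorname{dom}h$ is at most $D\in[\epsilon/L,\infty]$, and $\kappa<\infty$.
4. With $F(x)=\sup_y\mathcal L(x,y)$ and $F^*=\inf F$, the given initial point satisfies
$$\max\{F(x^0)-F^*,\ \operatorname{res}(x^0,y^0)^2/L,\ \epsilon^2/L\}\le\Delta<\infty.$$

**Assumption 2.** The oracle is a fixed Borel map $(\tilde f,\tilde\nabla f)$ on $\operatorname{dom}g\times\operatorname{dom}h$ with
$$|\tilde f-f|\le\delta^2/L,\qquad \|\tilde\nabla f-\nabla f\|\le\delta .$$

The method keeps a proximal center $z$ and uses three subroutines.

**Prox$(z,y)$.** Iterate $x^+=\operatorname{prox}_{g/(2L)}(z-\tilde\nabla_xf(x,y)/(2L))$ until $\|x^+-x\|\le3\delta/L$, and return $x^+$. Start from the previous output of Prox, initially $x^0$.

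**Ascend$(z,y)$.** Compute
$$\tilde a=\tilde\nabla_yf(\operatorname{Prox}(z,y),y),\qquad y^+=\operatorname{prox}_{h/(2L)}(y+\tilde a/(2L)),\qquad G=2L(y^+-y).$$
Return $y^+$ if $\|G\|\le20\delta$. Otherwise repeat from $y^+$.

**Leaf$(z,y)$.** The *plain* version returns $\operatorname{Ascend}(z,y)$. The *sampling* version passes that point to the sampler of Lemma 3, and then applies Ascend again.

**Algorithm 1.** For a depth $k\ge1$, start from $(z,y)=(x^0,y^0)$ and repeat the following phase. Run $\operatorname{Probe}(k,z,y)$, then replace $(z,y)$ by a uniform choice among the $2^k$ pairs it recorded.

> **Probe$(j,z,y)$**
> 1. If $j=0$, set $y'=\operatorname{Leaf}(z,y)$, record $(z,y')$, and return $y'$.
> 2. Set $y_1=\operatorname{Probe}(j-1,z,y)$, $\hat x=\operatorname{Prox}(z,y_1)$ and $v=2L(z-\hat x)$.
> 3. If $\|v\|\le\epsilon/2$, stop the entire algorithm and output $(\hat x,y_1)$.
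> 4. Set $u=\frac{\epsilon}{16L}\frac v{\|v\|}$ and $y_2=\operatorname{Probe}(j-1,z-u,y_1)$.
> 5. Return $\operatorname{Ascend}(z,(y_1+y_2)/2)$.

## 4 Weakly Convex-Strongly Concave (WCSC) Setting

In this section $\kappa=L/\mu$ and $0<\delta\le\epsilon/100$.

### 4.1 Guarantees for the inner loops

For $y\in\operatorname{dom}h$, define
$$d(z,y)=\min_x\{\mathcal L(x,y)+L\|x-z\|^2\},\qquad d_0=d+h.$$
The objective is $L$-strongly convex in $x$. Let $x(z,y)$ be its minimizer, and put $a(z,y)=\nabla_yf(x(z,y),y)$. The function $d(z,\cdot)$ is closed and $\mu$-strongly concave. Let $y_*(z)$ be its maximizer and $p(z)$ its maximum.

**Lemma 1.**

(a) $\|x(z,y)-x(z',y')\|\le2\|z-z'\|+\|y-y'\|$, and $\|a(z,y)-a(z',y')\|\le2L(\|z-z'\|+\|y-y'\|)$.

(b) $-L\|y'-y\|^2\le d_0(z,y')-d_0(z,y)-\langle a(z,y),y'-y\rangle\le-\frac\mu2\|y'-y\|^2$.

(c) $a(z,y_*(z))\in\partial h(y_*(z))$ and $F^*\le p(z)\le F(z)$.

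(d) For every $u$,
$$d\big(z,\tfrac{y+y'}2\big)\ge\tfrac12d(z,y)+\tfrac12d(z-u,y')+L\langle z-x(z,y),u\rangle-\tfrac32L\|u\|^2.$$

*Proof.* Changing $(z,y)$ to $(z',y')$ changes the gradient of the smooth part of the inner objective by at most $2L\|z-z'\|+L\|y-y'\|$. Strong convexity gives (a).

Write $\bar x=x(z,y)$. For every $x$,
$$\mathcal L(x,y)+L\|x-z\|^2\ge d(z,y)+\tfrac L2\|x-\bar x\|^2.\tag3$$
The upper bound in (b) follows by using $\bar x$ in the definition of $d_0(z,y')$. For the lower bound, combine (3) with
$$f(x,y')-f(x,y)\ge\langle a(z,y),y'-y\rangle-L\|x-\bar x\|\|y'-y\|-\tfrac L2\|y'-y\|^2,$$
and minimize over $x$.

The lower bound in (b), optimality of $y_*$ and convexity of $h$ give the inclusion in (c). Hence $y_*$ maximizes $\mathcal L(x(z,y_*),\cdot)$, so $p(z)\ge F^*$. Taking $x=z$ gives $p(z)\le F(z)$.

Finally, $d(z,y)-L\|z\|^2$ is an infimum of functions jointly concave in $(z,y)$. Therefore
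$$d\big(z,\tfrac{y+y'}2\big)\ge\tfrac12d(z+u,y)+\tfrac12d(z-u,y')-L\|u\|^2.$$
Expanding $\|x-z-u\|^2$ and using (3) gives $d(z+u,y)\ge d(z,y)+2L\langle z-\bar x,u\rangle-L\|u\|^2$. This proves (d). ∎

By (b) and strong concavity,
$$\operatorname{dist}(a(z,y),\partial h(y))\le t\quad\Longrightarrow\quad p(z)-d(z,y)\le\frac{t^2}{2\mu},\qquad\|y-y_*(z)\|\le\frac t\mu.\tag4$$
Together with (a) and (c), this shows that $y_*$ is $2\kappa$-Lipschitz.

**Lemma 2.**

(a) Started at distance $e_0$ from $x(z,y)$, Prox uses $O(\log(2+Le_0/\delta))$ calls. Its output $\hat x$ satisfies
$$\operatorname{dist}\big(0,\nabla_xf(\hat x,y)+\partial g(\hat x)+2L(\hat x-z)\big)\le4\delta,\qquad\|\hat x-x(z,y)\|\le4\delta/L.$$
One more call gives $a(z,y)$ within $5\delta$ and $d_0(z,y)$ within $9\delta^2/L$.

(b) The output $y'$ of $\operatorname{Ascend}(z,y)$ satisfies
$$\operatorname{dist}(a(z,y'),\partial h(y'))\le45\delta,\qquad d(z,y')\ge d(z,y)-7\delta^2/L.$$
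If $\|y-y_*(z)\|\le\Upsilon\delta/L$ with $\Upsilon\ge1$, it takes $O(\kappa\Upsilon^2)$ steps. Its iterates stay within $O(\kappa\Upsilon\delta/L)$ of $y_*(z)$.

*Proof.* (a) With exact gradients, the iteration is a $\frac12$-contraction with fixed point $x(z,y)$. The errors therefore obey $e_{j+1}\le e_j/2+\delta/(2L)$. The test succeeds once $e_j\le3\delta/(2L)$.

At termination, $\nabla_xf(\hat x,y)-\tilde\nabla_xf(x,y)$ is a subgradient of the inner objective at $\hat x$, and its norm is at most $4\delta$. Strong convexity bounds the distance by $4\delta/L$ and the suboptimality by $8\delta^2/L$. The remaining claims follow.

(b) At every step, $\tilde a-G\in\partial h(y^+)$. Lemma 1(a,b) gives
$$\operatorname{dist}(a(z,y^+),\partial h(y^+))\le2\|G\|+5\delta,\qquad d(z,y^+)-d(z,y)\ge\frac{\|G\|^2-10\delta\|G\|}{4L}.$$
Each step before the last gains at least $50\delta^2/L$. The last loses at most $7\delta^2/L$.

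By Lemma 1(c), $y_*$ is a fixed point of the exact step. Nonexpansiveness then gives $\|G\|\le6L\|y-y_*\|+5\delta$ in the first step. By (4), the gap after that step is $O(\Upsilon^2\delta^2/\mu)$. This bounds the number of steps and, by strong concavity, the later distances to $y_*$. ∎

### 4.2 Reducing the dual gap by sampling

Ascend leaves a gap of order $\kappa\delta^2/L$. Function values let us replace $\kappa$ by $n/b$, at a price exponential in $b$.

We use two standard facts [18]. Suppose $Y$ has a density proportional to $e^{-U}$, with $U$ $\alpha$-strongly convex and possibly infinite. Then $\operatorname{Var}u(Y)\le\alpha^{-1}\mathbf E\|\nabla u(Y)\|^2$ for smooth $u$. Also, $\mathbf Ee^{t(u(Y)-\mathbf Eu(Y))}\le e^{t^2/(2\alpha)}$ for $1$-Lipschitz $u$.

**Lemma 3.** Let $y_0$ be an output of Ascend at center $z$, and let $1\le b\le n$. With an expected $e^{O(b)}n\kappa^5$ runs of Prox, each followed by one oracle call, one can generate $Y$ such that
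$$\|Y-y_*(z)\|\le90\delta/\mu,\qquad\mathbf E[p(z)-d(z,Y)]\le\frac{72n\delta^2}{bL}.$$

*Proof.* Let $B=\{y\in\operatorname{dom}h:\|y-y_0\|\le45\delta/\mu\}$. It contains $y_*=y_*(z)$ by (4). We work in its affine hull, whose dimension is at most $n$.

Compute $\tilde a_0$ within $5\delta$ of $a(z,y_0)$. By Lemma 1, the function $\phi(y)=d_0(z,y)-\langle\tilde a_0,y\rangle$ is $G_0$-Lipschitz on $B$, where $G_0=95\kappa\delta$. Freeze the starting point of Prox throughout the sampling. Lemma 2(a) then evaluates a fixed function $\tilde\phi$ with $|\tilde\phi-\phi|\le9\delta^2/L$.

Set $\beta=bL/(9\delta^2)$ and $\sigma^2=1/(n\beta^2G_0^2)$. Define probability measures on $B$ by
$$\nu\propto e^{\beta(\langle\tilde a_0,y\rangle-h(y))}dy,\qquad\pi\propto e^{\beta\phi}\nu,\qquad\tilde\pi\propto e^{\beta\tilde\phi}\nu.$$
The measure $\nu$ is known, $\pi$ is $\beta\mu$-strongly log-concave, and $e^{-2b}\le d\tilde\pi/d\pi\le e^{2b}$.

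Start a Markov chain from $\nu$. In each step, draw $W=Y+\sigma Z$ with $Z$ standard Gaussian. Then draw the next $Y$ from the measure proportional to $e^{-\|y-W\|^2/(2\sigma^2)}\tilde\pi(dy)$.

*Cost of a step.* Let $\nu_W\propto e^{-\|y-W\|^2/(2\sigma^2)}\nu$, with mean $\bar y\in B$. Propose from the known measure proportional to $e^{\beta G_0\|y-\bar y\|}\nu_W$, and accept with probability
$$\exp\big(\beta[\tilde\phi(y)-\tilde\phi(\bar y)-G_0\|y-\bar y\|]-2b\big)\le1.$$
The accepted point has the required law. Since $\nu_W$ is $\sigma^{-2}$-strongly log-concave, the two facts above give $\beta G_0\mathbf E_{\nu_W}\|y-\bar y\|\le1$ and $\mathbf E_{\nu_W}e^{\beta G_0\|y-\bar y\|}\le e^{3/2}$. By Jensen's inequality, the overall acceptance probability is at least $e^{-4b-5/2}$.

*Mixing.* First let $Y\sim\pi$, and set $v(w)=\mathbf E[u(Y)\mid W=w]$ for $u\in L^2(\pi)$. We have $\nabla v=\sigma^{-2}\operatorname{Cov}(u(Y),Y\mid W)$. The conditional covariance of $Y$ is at most $\sigma^2I$, so $\|\nabla v\|^2\le\sigma^{-2}\operatorname{Var}(u(Y)\mid W)$.

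Poincaré constants add under convolution, so that of $W$ is at most $(\beta\mu)^{-1}+\sigma^2$. The law of total variance gives
$$\operatorname{Var}_\pi u\le\Big(2+\frac1{\beta\mu\sigma^2}\Big)\min_{v'}\mathbf E_\pi\big(u(Y)-v'(W)\big)^2.$$
Both sides are minima of integrals of nonnegative functions. Replacing $\pi$ by $\tilde\pi$ therefore costs at most a factor $e^{4b}$.

The resulting minimum is the Dirichlet form of our chain, whose kernel is self-adjoint and positive semidefinite. Its inverse spectral gap is thus $O(e^{4b}nb\kappa^3)$. Since $d\nu/d\tilde\pi\le e^{O(b\kappa^2)}$, the $\chi^2$-divergence from $\tilde\pi$ is at most $1$ after $e^{O(b)}n\kappa^5$ steps.

*Accuracy.* Let $U=p(z)-d(z,\cdot)$. Convexity gives $U((y+y_*)/2)\le U(y)/2$. A change of variables yields $\int_Be^{-\beta U/2}\le2^n\int_Be^{-\beta U}$, that is, $\mathbf E_\pi e^{\beta U/2}\le2^n$. For the output of the chain, Cauchy–Schwarz gives $\mathbf Ee^{\beta U/4}\le(2^{n+1}e^{2b})^{1/2}$. Hence $\mathbf EU\le4(n+b)/\beta\le8n/\beta$. ∎

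### 4.3 Convergence guarantees

**Lemma 4.** Any output of Algorithm 1 is $\epsilon$-stationary. Let $\gamma=\epsilon^2/(160L)$. If $\operatorname{Probe}(j,z,y)$ returns $y'$ after recording the pairs $(z_i,y_i)$, then
$$d(z,y')\ge2^{-j}\sum_id(z_i,y_i)+j\gamma.$$

*Proof.* Every value returned by Probe is an output of Ascend at the same center. By Lemma 2, a point output in line 3 has primal residual at most $\epsilon/2+4\delta$ and dual residual at most $49\delta$. It is therefore $\epsilon$-stationary.

If line 3 does not stop the algorithm, then $L\langle z-x(z,y_1),u\rangle\ge(\epsilon/2-8\delta)\epsilon/(32L)$. Lemmas 1(d) and 2(b) give
$$d(z,y')-\tfrac12d(z,y_1)-\tfrac12d(z-u,y_2)\ge\Big(\frac{0.42}{32}-\frac3{512}-0.0007\Big)\frac{\epsilon^2}L\ge\gamma.$$
Induction on $j$ finishes the proof. ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold with $\kappa=L/\mu$ and $\delta\le\epsilon/100$. With the parameters chosen below, Algorithm 1 stops almost surely at an $\epsilon$-stationary point. Its expected number of calls is at most (2).

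*Proof.* We may increase $\delta$ so that $\delta\ge\epsilon/(100\sqrt\kappa)$. This changes the exponent in (2) by at most a constant.

If $\sqrt n\ge\kappa\theta$, use plain leaves and set $\Gamma=1013\delta^2/\mu$. Otherwise $n\le\kappa^2$. In that case use sampling leaves with $b=\max\{1,\sqrt n\theta\}$, and set $\Gamma=79n\delta^2/(bL)$. By (4) and Lemmas 2 and 3, the gap $p-d$ of each recorded pair has conditional expectation at most $\Gamma$. Choose
$$k=\lceil2\Gamma/\gamma\rceil=O\big(1+\min\{\kappa\theta^2,\sqrt n\theta\}\big).$$

*Number of phases.* Let $A_j$ be the event that phase $j$ is completed, with $\mathbf P(A_0)=1$. Let $z^j$ be the center chosen after that phase, with $z^0=x^0$. Put $E_j=\mathbf E[(p(z^j)-F^*)\mathbf 1_{A_j}]\ge0$. Lemma 4, the bound $d\le p$, and the uniform choice of the next pair imply
$$E_j\le E_{j-1}-k\gamma\,\mathbf P(A_j)+\Gamma\,\mathbf P(A_{j-1}).$$
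Sum this inequality and use $E_0\le\Delta$ and $\Gamma\le k\gamma/2$. We obtain $\sum_{j\ge1}\mathbf P(A_j)\le1+2\Delta/\gamma$.

*Cost of a phase.* Strong convexity gives $\|x^0-x(x^0,y^0)\|\le\sqrt{\Delta/L}$. By (4), the first run of Ascend thus starts within $2\sqrt{L\Delta}/\mu$ of $y_*(x^0)$.

Every later run starts within $\epsilon/\mu$ of its maximizer. For a sample, this is Lemma 3. For an output of Ascend at a center at most $\epsilon/(16L)$ away, it follows from Lemma 1(a) and (4). The only other starting points are midpoints of two such outputs.

Thus each run of Ascend has $\Xi^{O(1)}$ steps. Consecutive centers differ by $O(k\epsilon/L)$, where $k=O(\kappa)$, and $y_*$ is $2\kappa$-Lipschitz. By Lemmas 1(a) and 2, every run of Prox therefore costs $O(\log\Xi)$ calls.

A phase has $O(2^k)$ runs of Ascend and at most $2^k$ runs of the sampler. Multiplying its conditional expected cost by the expected number of phases proves (2). ∎

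## 5 Weakly Convex-Merely Concave (WCMC) Setting

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $\kappa=LD/\epsilon$ and $\delta\le\epsilon/400$. Then an $\epsilon$-stationary point can be found with an expected number of calls at most (2).

*Proof.* Replace $f$ by $f-\frac{\epsilon}{4D}\|y-y^0\|^2$. This function is $2L$-smooth and $\epsilon/(2D)$-strongly concave, so its condition number is $4\kappa$. Its gradient differs from $\nabla f$ by at most $\epsilon/2$.

The initial residual is unchanged, and the primal gap grows by at most $\epsilon D/4\le\kappa\Delta$. Assumption 2 holds with $(2L,2\delta)$ in place of $(L,\delta)$. Apply Theorem 1 with accuracy $\epsilon/2$. ∎

## 6 Lower Bounds

The hard instance imitates a recursive program. Each node of a binary tree calls its two children and then exits. A dual weight lets the node exit immediately, but the oracle conceals the direction of that weight until the subtree has been traversed.

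We store exponentially many weights in $\mathbb R^n$ by sparse coding. A cutoff removes the concealed slopes at points far from the code, where function values would expose them. Symbols introduced in this section are local to it.

### 6.1 The construction

Take a complete binary tree with $J\ge2$ levels, root $o$ and $N=2^J-1$ nodes. The children of $s$ are $s0$ and $s1$. Each node has an *entry* coordinate $q_s$, an *exit* coordinate $e_s$, and a weight $\lambda_s\in[0,1]$.

Order the coordinates recursively: first $q_s$, then the subtree of $s0$, then the subtree of $s1$, and finally $e_s$. Write $\xi\in\mathbb R^{2N}$ for the resulting vector, so that $\xi_1=q_o$ and $\xi_{2N}=e_o$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\varphi(t)=100(\pi/2+\arctan t)$. Then $0<\varphi<315$ and $t\varphi'(t)\le50$. For a sufficiently large absolute constant $P\ge1$,
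$$t-\tfrac12\varphi'(t)\le-2\quad(t\le2),\qquad t+\tfrac{321}{20}\psi'(t/20)-\tfrac P2\varphi'(t)\le-2\quad(t\le80).\tag5$$
Put $\alpha_s=\psi(q_s/20)$. Let $S_s=\varphi(e_s)$ at a leaf, and otherwise let
$$S_s=\varphi(q_{s0})+\psi(e_{s0})\varphi(q_{s1})+\psi(e_{s1})\varphi(e_s).$$
Define
$$H(\xi,\lambda)=-P\varphi(q_o)+\sum_s\Big[\lambda_s\big(321\alpha_s-2-\varphi(e_s)\big)-\lambda_s^2-P(1-\lambda_s)\psi(q_s/40)S_s\Big].$$
We have $\partial_{\lambda_s}H=I_s(\xi)-2\lambda_s$. With $M=321+945P$,
$$I_s\le M\alpha_s-2,\qquad I_s\ge4\ \text{ whenever }q_s\ge40.\tag6$$

Let $m_s$ be the sum of $\alpha_{s'}$ over nodes $s'$ whose exit is not earlier than $e_s$. Set $\chi_s=\alpha_s(1-\psi(m_s/J))$. Thus $\chi$ selects, among the entered nodes, those that exit last.

Let $\tau\ge\sqrt J$. For large absolute constants $C_1,C_2,C_3$, chosen in this order, set
$$R=C_1\sqrt J,\qquad\rho=C_2\tau,\qquad k_0=\lceil\rho^2+2\tau^2R^2\rceil.$$
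Draw $u_1,\dots,u_{2N}\in\{\pm m^{-1/2}\}^m$ and $v_s\in\{\pm n^{-1/2}\}^n$ independently and uniformly. Let $V$ have columns $v_s$. With $\xi_j=\langle u_j,x\rangle$, define
$$\Lambda(x,\lambda,r)=\tfrac12\|x\|^2+H(\xi,\lambda)-M\psi(\|r\|/R)\langle\chi,\lambda\rangle-R\big(\sqrt{R^2+\|r\|^2}-R\big),$$
$$\Psi(x,y)=\max_{\lambda\in[0,1]^N}\Lambda(x,\lambda,y-\tau V\lambda).\tag7$$
Writing $w=-\nabla_r\Lambda$, the derivative of the maximand with respect to $\lambda_s$ is
$$I_s-2\lambda_s-M\psi(\|r\|/R)\chi_s+\tau\langle v_s,w\rangle.\tag8$$

For $1\le t\le2N$, let $\mathcal K_t$ be the set of nodes whose exit has index at most $t$. Define $\Psi_t$ as in (7), but replace $u_j$ by $0$ for $j>t$ and restrict the support of $\lambda$ to $\mathcal K_t$. Then $\Psi_{2N}=\Psi$. Moreover, $\Psi_t$ depends only on
$$\mathcal D_t=\big(u_1,\dots,u_t,(v_s)_{s\in\mathcal K_t}\big).$$

Let $\mathcal E$ be the event that both of the following hold:

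- $|\langle u_i,u_j\rangle|\le1/(C_3k_0)$ for all $i\ne j$;
- $\frac12\|\lambda\|^2\le\|V\lambda\|^2\le2\|\lambda\|^2$ for all $\lambda\in\mathbb R^N$ with at most $2k_0$ nonzero entries.

We assume
$$n\ge Ck_0J,\qquad m=n^2.\tag9$$
Then $\mathbf P(\mathcal E)\ge0.99$. The first condition follows from Hoeffding's inequality. The second is the restricted isometry property, which holds with probability at least $1-2e^{-cn}$ when $n\ge Ck_0\log(eN)$ [19].

On $\mathcal E$, any $20k_0$ of the $u_j$ have a Gram matrix of norm at most $2$, by Gershgorin's theorem. Both families of vectors therefore have the following *counting property*. If $2\|z\|^2/a^2\le k_0$, then at most $2\|z\|^2/a^2$ members have inner product with $z$ of absolute value at least $a$.

**Lemma 5.**

(a) For every choice of the vectors, $R\|r\|/\sqrt{R^2+\|r\|^2}\le\|w\|\le2R$. For fixed $x$, the second derivative of $\Lambda$ in a direction $(\dot\lambda,\dot r)$ satisfies
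$$\Lambda''\le-\|\dot\lambda\|^2-\tfrac1{64}\|\dot r\|^2\,\mathbf 1\{\|r\|\le3R\}.$$
Each $\Psi_t$ is concave in $y$ and differentiable. Its maximizing weight is unique, and its gradient is $(\nabla_x\Lambda,-w)$ at that weight.

(b) On $\mathcal E$ and in the region $\|x\|<2\rho$, the maximizing weight has at most $k_0$ nonzero entries. In this region, $\Psi_t$ is $\ell$-smooth for an absolute constant $\ell\ge1$.

The proof is in Appendix A.

### 6.2 Stationary points require the last coordinate

Set $D_0=4M\rho^2$ and $\mu_0=1/(4D_0)$. Consider the game
$$\Psi^\circ(x,y)=\Psi(x,y)-\tfrac{\mu_0}2\|y\|^2,\qquad\|x\|\le\rho,\quad\|y\|\le D_0.$$

**Lemma 6.** On $\mathcal E$, every $\frac18$-stationary point of this game has $e_o>2$. At the origin, the primal gap and the residual are $O(1)$.

*Proof.* Let $(x,y)$ be $\frac18$-stationary, and let $\lambda,r,w$ correspond to the maximizer in (7). By the counting property, at most $\|x\|^2/200$ nodes have $\alpha_s>0$.

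*Step 1: the cutoff is inactive.* For some $\nu\ge\mu_0$ we have $\|w+\nu y\|\le1/8$, with $\nu=\mu_0$ unless $\|y\|=D_0$. In the interior, this gives $\|w\|\le3/8$.

On the boundary, concavity, (6), and $\Psi(x,0)\ge\Lambda(x,0,0)$ give
$$\nu D_0^2-D_0/8\le\langle-w,y\rangle\le\Psi(x,y)-\Psi(x,0)\le M\rho^2=D_0/4.$$
Thus $\|w\|\le1/2$ in both cases. Lemma 5(a) implies $\|r\|<R$, so the term containing $\chi$ vanishes.

*Step 2: $x$ is interior.* Call $s$ *exceptional* if $\tau|\langle v_s,w\rangle|\ge1$. There are at most $\tau^2$ such nodes. For any other node, (6) and (8) imply that $\lambda_s=0$ if $\alpha_s=0$, and that $\lambda_s=1$ if $q_s\ge40$.

Consequently, at a nonexceptional node the term containing $S_s$ has zero $\xi$-gradient. The contribution of that node to $\langle\nabla_\xi H,\xi\rangle$ is at least $-50\cdot\mathbf 1\{\alpha_s>0\}$. The root term and each exceptional node contribute at least $-C$, because $t\varphi'(t)$ and $t\psi'(t)$ are bounded. Therefore
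$$\langle\nabla_x\Psi,x\rangle\ge\tfrac34\|x\|^2-C\tau^2.$$
For large $C_2$, this exceeds $\rho/8$ when $\|x\|=\rho$, contradicting stationarity. Hence $x$ is interior and $\|\nabla_x\Psi\|\le1/8$.

We have $\nabla_x\Psi=x+\sum_j(\partial_jH)u_j$, and $\sum_j|\partial_jH|\le Ck_0$ by Lemma 5(b). Taking inner products with $u_j$ gives, for large $C_3$,
$$|\xi_j+\partial_jH|\le1\qquad\text{for all }j.\tag{10}$$

*Step 3: the recursion.* All contributions to $\partial_{e_s}H$ are nonpositive. So are all contributions to $\partial_{q_s}H$, except the derivative of $321\lambda_s\alpha_s$.

Say that $s$ is *called* if the coefficient of $-\varphi(q_s)$ in $H$ is at least $P/2$. The root is called. By (5) and (10), a called node has $q_s>80$. Likewise, $e_s>2$ whenever the coefficient of $-\varphi(e_s)$ is at least $1/2$.

We prove by induction from the leaves that every called node has $e_s>2$. If $\lambda_s\ge1/2$, this is immediate. Otherwise $P(1-\lambda_s)\psi(q_s/40)\ge P/2$, which settles the case of a leaf. At an internal node, $s0$ is then called, so $e_{s0}>2$. This makes $s1$ called, so $e_{s1}>2$. The coefficient of $-\varphi(e_s)$ is now at least $P/2$, as required.

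*The initial point.* Given a feasible $x$, let $\lambda$ be the indicator of $\{s:q_s\ge40\}$, and take $y=\tau V\lambda$. This point is feasible and has $r=0$. Each selected node contributes at least $3$ to $H$, and every other node contributes $0$. The regularization costs at most $1$ per selected node.

The primal function is therefore at least $-315P$ everywhere. It is at most $0$ at $x=0$. Finally, $\nabla\Psi^\circ(0,0)=(-100Pu_1,0)$. ∎

### 6.3 Concealing the remaining directions

For $t<2N$, call $z=(x,y)$ *$t$-typical* if
$$|\langle u_j,x\rangle|\le\tfrac12\quad(j\ge t),\qquad\tau|\langle v_s,\nabla_y\Psi_t(z)\rangle|\le1\quad(s\notin\mathcal K_t).\tag{11}$$
Every point is declared $2N$-typical. Let $t(z)$ be the least $t$ for which $z$ is typical.

**Lemma 7.** On $\mathcal E$, if $\|x\|\le3\rho/2$ and $z$ is $t$-typical, then
$$0\le\Psi(z)-\Psi_t(z)\le64M^2J/\tau^2,\qquad\|\nabla\Psi(z)-\nabla\Psi_t(z)\|\le C\sqrt J/\tau.$$

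*Proof.* Assume $t<2N$. Suppose that $\|x'-x\|<1/2$ and that $\lambda$ is supported on $\mathcal K_t$. All coordinates of $x'$ with index at least $t$ are below $1$. Every factor $\psi$ applied to one of them therefore vanishes.

For $j>t$, each occurrence of $\varphi(\xi_j)$ is multiplied by a zero weight or by such a factor involving $\xi_{j-1}$. Thus replacing $u_j$ by $0$ for $j>t$ does not change $\Lambda$. In this neighborhood, $\Psi_t$ is the maximum (7) restricted to weights supported on $\mathcal K_t$. In particular, $\Psi_t\le\Psi$ there.

Let $\lambda^t$ be the restricted maximizer at $z$, and put $r=y-\tau V\lambda^t$. Let $\mathcal O$ be the set of $s\notin\mathcal K_t$ with $\alpha_s>0$. These nodes enter before index $t$ and exit after it. They lie on one root-to-leaf path, so $|\mathcal O|\le J$. It follows that $m_s\le J$ and $\chi_s=\alpha_s$ for all $s\notin\mathcal K_t$.

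By (6) and (11), the derivative (8) at $\lambda^t$ is at most
$$M\alpha_s\big(1-\psi(\|r\|/R)\big)-1\qquad(s\notin\mathcal K_t).\tag{12}$$
If $\|r\|\ge2R$, these derivatives are negative. Then $\lambda^t$ is also the unrestricted maximizer, and $\Psi(z)=\Psi_t(z)$.

Suppose $\|r\|<2R$. Let $\lambda^t+\dot\lambda$ be the unrestricted maximizer, and set $\dot r=-\tau V\dot\lambda$. Let $\vartheta(a)$ be the maximand at $\lambda^t+a\dot\lambda$, for $a\in[0,1]$. The vector $\dot\lambda$ has at most $2k_0$ nonzero entries. Restricted optimality, (12), and $\mathcal E$ give
$$\vartheta'(0)\le M\sum_{s\in\mathcal O}\dot\lambda_s\le M\sqrt{2J}\,\|\dot r\|/\tau.$$
While $a\|\dot r\|\le R$, Lemma 5(a) then gives
$$\vartheta'(a)\le\|\dot r\|\big(M\sqrt{2J}/\tau-a\|\dot r\|/64\big).$$
For large $C_1$, the right side reaches zero before $a\|\dot r\|$ reaches $R$. By concavity, $\vartheta'$ stays nonpositive afterwards. Integration gives $\vartheta(1)-\vartheta(0)\le64M^2J/\tau^2$.

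Finally, $\Psi-\Psi_t$ is nonnegative and $2\ell$-smooth within distance $1/2$ of $z$. For $0<a<1/2$, its gradient at $z$ therefore has norm at most $(\Psi-\Psi_t)(z)/a+\ell a$. Take $a=\sqrt J/(4\tau)$. ∎

**Theorem 3.** Fix $L,\mu,D,\epsilon$ as in Assumption 1, a dimension $n$, an error $0<\delta\le\epsilon$, and $\Delta\ge C\epsilon^2/L$. Suppose that
$$E=\min\{\kappa\theta^2,(n\theta^2)^{1/3}\}\ge C.$$
For every randomized algorithm making at most $e^{cE}$ calls, there is an instance satisfying Assumptions 1 and 2 on which its output is $\epsilon$-stationary with probability at most $0.02$. In this instance, $m=n^2$ and $g,h$ are indicators of balls centered at the origin.

*Proof.* For the unscaled game, answer a query $z$ with the value and gradient of $\Psi_{t(z)}-\frac{\mu_0}2\|y\|^2$ at $z$, holding the index $t(z)$ fixed. This is a fixed Borel map. Lemma 7 bounds its error.

*Simulation.* Fix the random choices of the algorithm, and treat its output as a final query. Answer its $i$th query $z_i=(x_i,y_i)$, for $i\le2N$, as follows. Choose the least $t\le i$ satisfying (11), but test only the indices $j<i$ and the nodes $s\in\mathcal K_i$. The index $t=i$ always passes.

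This answer depends only on $z_i$ and $\mathcal D_i$. Hence $z_i$ depends only on $\mathcal D_{i-1}$. For $t\le i$, the vector $\nabla_y\Psi_t(z_i)$ depends only on $\mathcal D_i$ and has norm at most $2R$.

By independence and Hoeffding's inequality,
$$|\langle u_j,x_i\rangle|\le\tfrac14,\qquad\tau|\langle v_s,\nabla_y\Psi_t(z_i)\rangle|\le\tfrac12\qquad(t\le i\le j,\ s\notin\mathcal K_i),\tag{13}$$
except with probability at most
$$2(2N)^3\big(e^{-m/(32\rho^2)}+e^{-n/(32\tau^2R^2)}\big)\le0.01.$$
The last inequality uses (9).

When (13) holds, the omitted tests all pass, so the simulated and actual runs coincide. In particular, the first $2N$ points have $|e_o|\le1/4$. By Lemma 6, an algorithm making at most $2^J\le2N-1$ calls succeeds with probability at most $0.01/0.99$, conditionally on $\mathcal E$. Some fixed choice of vectors in $\mathcal E$ has success probability no larger.

*Scaling.* Put $A=8(\ell+1)\epsilon/L$ and $f(z)=8\epsilon A\,\Psi^\circ(z/A)$. Scale the balls and the oracle accordingly. Then $f$ is $L$-smooth, and $\epsilon$-stationarity corresponds to $\frac18$-stationarity.

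The concavity modulus is at least $cL/\tau^2$, and the dual diameter is at most $C\tau^2\epsilon/L$. The initial conditions hold by Lemma 6. The gradient error is $O(\epsilon\sqrt J/\tau)$, and the value error is $O(\epsilon^2J/(L\tau^2))$.

Take $\tau=C\sqrt J/\theta$, so that Assumption 2 holds. The remaining requirements are $\tau^2\le c\kappa$ and (9). Since $k_0=O(\tau^2J)$, they follow from $J\le c\kappa\theta^2$ and $J^3\le cn\theta^2$. Choose $J=\lfloor cE\rfloor$. ∎

### 6.4 Exact oracles for nearly concave problems

**Lemma 8.** Let $\Psi$ be $\ell$-smooth on a Euclidean space. Suppose that $|\widehat\Psi-\Psi|\le\eta$ everywhere, and let $K\ge2\ell$. There is a $K$-smooth $\widetilde\Psi$ with $|\widetilde\Psi-\Psi|\le\eta$. Its value at $z$ is determined by $K$, $\eta$ and the restriction of $\widehat\Psi$ to the closed ball of radius $26\sqrt{\eta/K}$ around $z$.

The proof is in Appendix B.

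**Theorem 4.** Fix $L,\mu,D,\epsilon,n,\delta$ as in Theorem 3, and let $\Delta=\kappa\epsilon^2/L$. Suppose that
$$E'=(\min\{\kappa,n\}\theta^2)^{1/4}\ge C.$$
Then the conclusion of Theorem 3 holds with $E'$ in place of $E$, for an oracle that returns the exact value and gradient of an $L$-smooth function $\tilde f$. If $\delta\le\epsilon/2$, the same bound applies to finding an $\epsilon/2$-stationary point of $\tilde f$ itself.

*Proof.* Work on $\mathcal E$, and let $\Omega=\{(x,y):\|x\|\le3\rho/2\}$. An $\ell$-smooth function on a convex subset of a Hilbert space has a $C\ell$-smooth extension to the whole space [20]. Extend $\Psi|_\Omega$ in this way.

Set $\widehat\Psi(z)=\Psi_{t(z)}(z)$ on $\Omega$, and $\widehat\Psi=\Psi$ elsewhere. Apply Lemma 8 with $\eta=64M^2J/\tau^2$ and $K=CJ$. Choose this constant so that
$$26\sqrt{\eta/K}<r_1\triangleq\min\{1/4,\ 1/(2\ell\tau)\}.$$
The function $\widetilde\Psi-\Psi$ is $2K$-smooth and bounded by $\eta$. Its gradient thus has norm $O(\sqrt{K\eta})=O(J/\tau)$.

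Repeat the simulation in Theorem 3. At step $i$, form $\widehat\Psi$ on the ball of radius $r_1$ around $z_i$, using only the tests allowed at that step. Apply the local rule of Lemma 8 and return its value and gradient at $z_i$, or zero if these are undefined. This answer again depends only on $\mathcal D_i$, so (13) holds with probability at least $0.99$.

On $\mathcal E$, smoothness of $\Psi_t$ and (13) show that the omitted tests pass throughout the ball. The simulated answer is then the exact value and gradient of $\widetilde\Psi$. The same bound on the success probability follows.

Subtract $\frac{\mu_0}2\|y\|^2$ and scale as before, with $K$ in place of $\ell$. The errors become $O(\epsilon J/\tau)$ and $O(\epsilon^2J^2/(L\tau^2))$, and the initial gap is $O(J\epsilon^2/L)$. Take $\tau=CJ/\theta$. The requirements $J\tau^2\le c\kappa$ and $\tau^2J^2\le cn$ hold for $J=\lfloor cE'\rfloor$. They also make the initial gap at most $\Delta$.

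The final claim follows because the residuals of $f$ and $\tilde f$ differ by at most $\delta$. ∎

## 7 Conclusion

For a fixed oracle with gradient error $\delta$ and value error $\delta^2/L$, testing stationarity requires only $\delta\lesssim\epsilon$. Finding a stationary point in polynomially many calls requires $\delta\lesssim\epsilon/\sqrt{\min\{\kappa,n\}}$ up to logarithms, and this accuracy suffices. No backtracking or step-search rule using this oracle can avoid the requirement.

The exact power of $n\theta^2$ above the threshold remains open. So does the threshold in fixed dimension when values are unavailable or errors are chosen adaptively, since Lemma 3 uses both features of Assumption 2.

## Appendix A. Proof of Lemma 5

Primes denote derivatives along a direction $(\dot x,\dot\lambda,\dot r)$. Every estimate below remains valid if some of the $u_j$ are replaced by zero.

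The set $\mathcal S=\{s:m_s\le2J\}$ is a final segment in the order of exits, so $\sum_{s\in\mathcal S}\alpha_s\le2J$. Outside $\mathcal S$, the functions $\chi_s$ vanish together with their derivatives. Hence $\|\chi\|_1\le2J$ and $\|\chi\|\le\sqrt{2J}$.

**(a)** The vector $w$ is a nonnegative multiple of $r$, with norm
$$\frac{R\|r\|}{\sqrt{R^2+\|r\|^2}}+\frac MR\psi'(\|r\|/R)\langle\chi,\lambda\rangle.$$
For large $C_1$, the second term lies in $[0,R]$. This gives the bounds on $\|w\|$.

The Hessian of $R\sqrt{R^2+\|r\|^2}$ lies between $0$ and $I$. It is at least $I/32$ for $\|r\|\le3R$. Put
$$\zeta=\psi(\|r\|/R),\qquad\omega=\|\dot r\|\,\mathbf 1\{\|r\|\le2R\}/C_1.$$
Then $|\zeta'|\le C\omega/\sqrt J$ and $|\zeta''|\le C\omega^2/J$. For $\dot x=0$, we obtain
$$\Lambda''\le-2\|\dot\lambda\|^2+C(\omega^2+\omega\|\dot\lambda\|)-\tfrac1{32}\|\dot r\|^2\mathbf 1\{\|r\|\le3R\}.$$
Young's inequality proves the stated bound for large $C_1$. The remaining claims follow from partial maximization of a concave function and from Danskin's theorem.

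**(b)** By (6) and (8), a positive maximizing weight requires $\alpha_s>0$ or $\tau\langle v_s,w\rangle\ge2$. The counting property bounds the numbers of such nodes by $\rho^2$ and $2\tau^2R^2$, respectively. This proves sparsity.

Since $\psi$ is nonnegative with bounded second derivative, $(\psi')^2\le C\psi$. The Gram bound and Cauchy–Schwarz now give
$$\sum_s\big(|\alpha_s'|^2+|\alpha_s''|\big)\le C\|\dot x\|^2,\qquad\sum_{s\in\mathcal S}|\alpha_s'|\le C\sqrt J\|\dot x\|.$$
For $s\in\mathcal S$, it follows that $|m_s'|\le C\sqrt J\|\dot x\|$ and $|m_s''|\le C\|\dot x\|^2$. Consequently,
$$|\chi_s'|\le|\alpha_s'|+\frac{C\alpha_s\|\dot x\|}{\sqrt J},\qquad|\chi_s''|\le|\alpha_s''|+\frac{C|\alpha_s'|\|\dot x\|}{\sqrt J}+\frac{C\alpha_s\|\dot x\|^2}J.$$
Thus $\|\chi'\|\le C\|\dot x\|$, $\|\chi'\|_1\le C\sqrt J\|\dot x\|$ and $\|\chi''\|_1\le C\|\dot x\|^2$. The product rule yields
$$|(\zeta\langle\chi,\lambda\rangle)''|\le C\big(\omega^2+\omega\|\dot x\|+\omega\|\dot\lambda\|+\|\dot x\|^2+\|\dot x\|\|\dot\lambda\|\big).$$

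Suppose that $\lambda$ and $\dot\lambda$ are supported on a common set of at most $2k_0$ nodes. Then at most $3k_0$ summands of $H$ contribute to $H''$. Each involves at most six coordinates of $\xi$ and has bounded second derivatives. Each coordinate occurs in at most two summands. The Gram bound therefore gives
$$\big|H''+2\|\dot\lambda\|^2\big|\le C\big(\|\dot x\|^2+\|\dot x\|\|\dot\lambda\|\big).$$
Combining these estimates, we obtain $\Lambda''\le C\|\dot x\|^2$. When $\dot\lambda=0$, we also obtain $\Lambda''\ge-C(\|\dot x\|^2+\|\dot r\|^2)$.

Apply the first bound along the segment joining two points and their maximizing weights. It shows that $\Psi_t-C\|z\|^2$ is concave. The second bound shows that $\Psi_t+C\|z\|^2$ is convex, since $\Psi_t$ is a supremum over sparse weights. A function with both properties on an open convex set is $2C$-smooth. ∎

## Appendix B. Proof of Lemma 8

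We use the compensated convex transforms of [21]. For a function $E$, let $\mathcal CE$ be the supremum of all quadratics with Hessian $-KI$ that lie below $E$. Set
$$\widetilde\Psi=-\mathcal C(-\mathcal C\widehat\Psi).$$
The operator $\mathcal C$ is monotone, commutes with adding constants, and fixes $\pm\Psi$. Hence $|\widetilde\Psi-\Psi|\le\eta$.

*Smoothness.* The function $\mathcal CE+\frac K2\|\cdot\|^2$ is the convex envelope of $E+\frac K2\|\cdot\|^2$. Equivalently,
$$\mathcal CE(z)=\inf\sum_ia_i\Big(E(z+h_i)+\tfrac K2\|h_i\|^2\Big),$$
where the infimum runs over finite convex combinations with $\sum_ia_ih_i=0$.

For $E=-\mathcal C\widehat\Psi$, the function $E-\frac K2\|\cdot\|^2$ is concave. The displayed formula shows that $\mathcal CE-\frac K2\|\cdot\|^2$ is concave too. Thus $\mathcal CE$, and hence $\widetilde\Psi$, is $K$-smooth.

*Locality.* Suppose $|E-\Psi|\le\eta$. Let $Q$ be a quadratic with Hessian $-KI$ that lies below $E$ on the ball of radius $13\sqrt{\eta/K}$ around $z$. In maximizing $Q(z)$, we may assume $Q(z)\ge\Psi(z)-\eta$.

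The function $B=\Psi-Q$ is $K/2$-strongly convex and $3K/2$-smooth. It is at least $-\eta$ on the ball, and $B(z)\le\eta$. A step of length $\sqrt{\eta/K}$ against its gradient shows that $\|\nabla B(z)\|\le3\sqrt{K\eta}$. Therefore, for $\|h\|\ge13\sqrt{\eta/K}$,
$$B(z+h)\ge-\eta-3\sqrt{K\eta}\,\|h\|+\tfrac K4\|h\|^2\ge\eta.$$
So $Q\le E$ everywhere, and $\mathcal CE(z)$ can be computed from the restriction of $E$ to the ball. Apply this to $E=\widehat\Psi$, and then to $E=-\mathcal C\widehat\Psi$ with $-\Psi$ in place of $\Psi$. The two radii add up to $26\sqrt{\eta/K}$. ∎
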